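# MINIMAX RISK-SENSITIVE ORDINAL OPTIMIZATION FOR WELL-SEPARATED SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study fixed-budget selection of the system with the smallest tail probability when no parametric model is available and the best system is much safer than the others. Performance is the exponential decay rate of the probability of false selection, divided by the second-smallest tail probability. Let $L$ be the log-ratio of the two smallest probabilities. On classes of instances defined by bounds on probability ratios, we determine the minimax performance of sequential policies up to a relative error $O(\log L/L)$, uniformly in the number $k$ of systems. For fixed $k$ it tends to $1/2$ as $L\to\infty$, whereas the rate-optimal static allocation can give as little as $1/(k-1)$. We also compute the exact rate of the parameter-free cyclic play-the-winner rule. This rule is asymptotically minimax on all the classes at once if $\log k=o(L)$, and no policy has that property if $\log k/L$ stays bounded away from zero.

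## 1 INTRODUCTION

When designs are compared by the chance of a severe loss, their risks often differ by orders of magnitude. Two loss distributions that look similar near their centers can have tail probabilities whose ratio diverges as the loss threshold rises. A high threshold therefore makes failures scarce, but it also makes each failure strong evidence against the system that produced it. This paper asks how much a sampling policy can gain from the second effect.

The question arises from Ahn and Kim (2023). They assume that the smallest tail probability becomes negligible relative to the others, and prove that the best *static* nonparametric decay rate of the probability of false selection (PFS) tends to zero. They then turn to parametric models, and Ahn and Kim (2025) turn to tail indices. We stay in their nonparametric regime and ask what *sequential* policies can achieve there.

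Let $p_{(1)}<p_{(2)}\le\dots\le p_{(k)}$ be the ordered tail probabilities. Our main result (Theorem 2) identifies the optimal rate as $p_{(1)}/p_{(2)}\to0$, in a scale-free minimax sense and uniformly in $k$. To leading order, it is the largest $\rho$ such that

$$\rho\le\frac{p_{(2)}}2\qquad\text{and}\qquad\sum_{i=2}^k\frac{\log\big(p_{(i)}/(p_{(i)}-\rho)\big)}{\log\big(p_{(i)}/p_{(1)}\big)}\le1 .$$

A classical rule attains this value without tuning, provided that $\log k$ is small relative to $\log(p_{(2)}/p_{(1)})$. It simulates each system until it fails, moves to the next, and finally selects the system simulated most often. We find its exact rate at every instance (Theorem 1), and show that no single policy can do without the condition on $k$ (Theorem 3).

The rule is play-the-winner sampling, which goes back to Robbins (1952). Sobel and Weiss (1972) use its cyclic version for selection with an inverse stopping rule, and Nebenzahl and Sobel (1972) study it for two populations and a fixed budget. The static benchmark is due to Glynn and Juneja (2004). No policy matches that benchmark at every instance (Degenne 2023; Goldberger 2026), and consistent policies that track its allocation have rate zero for Bernoulli systems (Li and Wan 2026). Equal allocation cannot be uniformly improved for two Bernoulli systems (Wang et al. 2024). Imbens et al. (2025), in the Gaussian case, and Li and Wan (2026) improve on it for three or more systems.

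The closest minimax results are those of Carpentier and Locatelli (2016), which determine the rate up to constant factors, and of Komiyama et al. (2022), which characterize it through a variational problem that is not solved explicitly. Bhattacharjee et al. (2023) treat rare events in the fixed-confidence setting. We know of no earlier explicit rate with the correct leading constant in the present regime.

Section 2 sets up the problem and evaluates the static benchmark. Section 3 states the main results, Section 4 illustrates them, and Section 5 discusses their limits. The proofs are in Appendix A.

## 2 PROBLEM FORMULATION

System $i\in\{1,\dots,k\}$, with $k\ge2$, generates i.i.d. copies of a loss $X_i$, independently of the other systems. A sample is a *failure* if it exceeds the threshold $\nu$. Put $p_i=\mathrm P(X_i>\nu)$ and $q_i=1-p_i$. An *instance* is a vector $p\in(0,1)^k$ with a unique smallest coordinate, whose index is $b$. We write $q_{(i)}=1-p_{(i)}$, and $d(y,p)$ for the Kullback–Leibler divergence between Bernoulli laws with means $y$ and $p$.

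A policy $\pi$ takes $T$ samples sequentially, observes which are failures, and selects a system $\hat b$. It may be randomized and may depend on $T$. Let $N_i$ and $F_i$ count the samples and failures of system $i$. The rate of $\pi$ at $p$ is

$$\rho_\pi(p)=\liminf_{T\to\infty}-\frac1T\log \mathrm P_p(\hat b\ne b).\tag{1}$$

### 2.1 The Static Benchmark

Suppose that system $i$ receives a fixed fraction $\alpha_i$ of the budget and that the smallest failure frequency is selected. By Glynn and Juneja (2004), the rate is

$$\rho^{\mathtt{NP}}(\alpha;p)=\min_{i\ne b}\ \min_{0\le y\le1}\{\alpha_b\,d(y,p_b)+\alpha_i\,d(y,p_i)\}.\tag{2}$$

The regime of Theorem 1 of Ahn and Kim (2023) is

$$k\text{ fixed},\qquad p_{(k)}\to0,\qquad p_{(1)}/p_{(2)}\to0 .\tag{3}$$

The following proposition sharpens that theorem. Its upper bound is implicit in their proof.

**Proposition 1** Let $H=\sum_{i\ge2}p_{(2)}/p_{(i)}$. Under (3), $\max_\alpha\rho^{\mathtt{NP}}(\alpha;p)\sim p_{(2)}/H$.

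The quantity $H\in[1,k-1]$ is the effective number of competitors. A static allocation has to divide its budget among all of them, even when it is chosen with knowledge of $p$.

### 2.2 Minimax Reformulation

A policy that always selects system 1 never errs when $b=1$, so optimality must be defined over a class of instances. For $L>0$ and $r=(r_2,\dots,r_k)$ with $1=r_2\le\dots\le r_k$, let

$$\mathcal C(L,r)=\big\{p:\ p_{(1)}\le e^{-L}p_{(2)}\ \text{ and }\ p_{(i)}\ge r_i\,p_{(2)}\text{ for all }i\ge2\big\}.\tag{4}$$

This class specifies how well the systems are separated. It leaves their labels and the overall rarity of failures unknown. We measure rates in units of $p_{(2)}$ and define

$$W_\pi(L,r)=\inf_{p\in\mathcal C(L,r)}\frac{\rho_\pi(p)}{p_{(2)}},\qquad V(L,r)=\sup_\pi W_\pi(L,r).\tag{5}$$

The supremum includes policies designed for the given $L$ and $r$. We assume neither consistency nor convergence of the sampling ratios.

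**Remark 1** If the loss distributions are unrestricted, observing the losses themselves does not increase $V$. Indeed, all systems may share the same conditional laws given $\{X_i>\nu\}$ and given $\{X_i\le\nu\}$, in which case the losses can be generated from the failure indicators. Also, our upper bounds use only instances with arbitrarily small $p_{(k)}$. They therefore remain valid if (4) is restricted to rare events.

## 3 ORDINAL OPTIMIZATION BASED ON FAILURE COUNTS

### 3.1 The Rate of Cyclic Play-the-Winner Sampling

Our first policy keeps the failure counts balanced, so that safer systems receive more samples.

**Algorithm 1** (Policy $\mathtt{PW}$)

1. Arrange the systems in any cyclic order and start at any system.
2. Sample the current system, and move to the next one whenever a failure occurs.
3. After $T$ samples, select a system with the largest $N_i$.

**Theorem 1 (Exact rate)** For any instance $p$, put $\bar q=\sqrt{q_{(1)}q_{(2)}}$. The equation

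$$(x-\bar q)^2\prod_{i=3}^k(x-q_{(i)})=\prod_{i=1}^kp_i\tag{6}$$

has a unique root $x_*$ in $(\bar q,1)$, and $\rho_{\mathtt{PW}}(p)=-\log x_*$. The lower limit in (1) is a limit, and for every $T$,

$$\mathrm P_p(\hat b\ne b)\le\frac{(k-1)\,p_{(2)}}{p_{(1)}\sqrt{q_{(2)}}}\;x_*^T .$$

For $k=2$ this is the rate of equal allocation, in agreement with Nebenzahl and Sobel (1972). With more systems, the two policies differ.

**Corollary 1** (a) If $k\ge3$, then $\rho_{\mathtt{PW}}(p)$ strictly exceeds the rate of equal allocation at every instance.

(b) Under (3), $\rho_{\mathtt{PW}}(p)\sim p_{(2)}/2$, and hence $\rho_{\mathtt{PW}}(p)\sim(H/2)\max_\alpha\rho^{\mathtt{NP}}(\alpha;p)$.

Under (3), then, $\mathtt{PW}$ loses at most a factor of two against the static benchmark and gains up to a factor of $(k-1)/2$. An inferior system that stops failing keeps being sampled, so it has to sustain its luck for about half of the budget.

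For comparison, successive rejects (Audibert et al. 2010) gives each system at most $\lceil T/(2\overline{\log}\,k)\rceil$ samples, where $\overline{\log}\,k=\frac12+\sum_{i=2}^k1/i$. It errs if the runner-up never fails while every other system fails in the first phase. Its rate under (3) is thus at most $(1+o(1))p_{(2)}/(2\overline{\log}\,k)$.

### 3.2 The Minimax Rate

Put $L_i=L+\log r_i$ and $\ell_i(t)=-\log(1-t/r_i)$, and define

$$\Psi(t)=\sum_{i=2}^k\frac{\ell_i(t)}{L_i},\qquad R=R(L,r)=\max\{t\in[0,1/2]:\Psi(t)\le1\}.\tag{7}$$

To attain $R$ for arbitrary $k$, we let failures count more heavily against systems with few samples.

**Algorithm 2** (Policy tuned to $L$ and $r$)

1. Let $\omega(n)=L+\max\{0,\log(RT/n)\}$. The index of system $i$ is $F_i\,\omega(N_i)$, computed from its current counts, and is zero if $N_i=0$.
2. At each step, sample a system with the smallest index.
3. After $T$ samples, select a system with the largest $N_i$.

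**Theorem 2 (Minimax rate)** For every $k\ge2$, every $r$, and every $L\ge5$,

$$\Big(1-\frac{2\log L+6}{L}\Big)R(L,r)\ \le\ V(L,r)\ \le\ \Big(1+\frac3L\Big)R(L,r).$$

Algorithm 2 achieves the lower bound.

The two constraints in (7) come from different obstacles. The constraint $\Psi(t)\le1$ arises because the best system can fail often enough to hide among the others. The constraint $t\le1/2$ arises because the scale of the probabilities is unknown, so a low failure frequency alone does not identify the best system.

For example, if $r_2=\dots=r_k=1$, then

$$R=\min\{1/2,\ 1-e^{-L/(k-1)}\}.$$

When the inferior systems are tied and failures are rare, the normalized static rate is at most $(1+o(1))/(k-1)$, by the proof of Proposition 1. For large $L$, sequential sampling therefore gains a factor of order at least $\min\{k,L\}$.

### 3.3 Optimality without Tuning

In practice $L$ and $r$ are unknown. The next theorem identifies when this is asymptotically costless.

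**Theorem 3 (Adaptation)** (a) For every $k\ge2$, every $r$, and every $L\ge5$,

$$W_{\mathtt{PW}}(L,r)\ge\Big(1-\frac{\log k+2\log L+4}{L}\Big)V(L,r).$$

(b) For every $\delta>0$ there are $\eta>0$ and $L_0$ with the following property. If $L\ge L_0$ and $\log k\ge\delta L$, then there is an $r$ such that every policy $\pi$ satisfies

$$\min\Big\{\frac{W_\pi(L,r)}{V(L,r)},\ \frac{W_\pi(2L,r)}{V(2L,r)}\Big\}\le1-\eta .$$

Consequently, as $L\to\infty$ with $k=k(L)$, one policy can be asymptotically minimax on all classes $\mathcal C(L',r)$ with $L'\ge L$ if and only if $\log k=o(L)$. Whenever such a policy exists, $\mathtt{PW}$ is one.

## 4 NUMERICAL ILLUSTRATION

We use the Gaussian example of Ahn and Kim (2023, Figure 1), in which $X_1\sim N(2,2^2)$ and $X_i\sim N(3,3^2)$ for $i\ne1$, and we take $k=10$. The entries of Table 1 are evaluations of (2) and (6), not simulation estimates.

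**Table 1:** Decay rates of the PFS divided by $p_{(2)}$.

| $\nu$ | $\log(p_{(2)}/p_{(1)})$ | Equal allocation | Best static allocation | $\mathtt{PW}$ |
|---|---|---|---|---|
| 6 | 1.94 | 0.043 | 0.047 | 0.074 |
| 9 | 4.58 | 0.082 | 0.083 | 0.227 |
| 12 | 8.46 | 0.097 | 0.098 | 0.393 |
| 15 | 13.58 | 0.100 | 0.104 | 0.484 |
| $\infty$ | $\infty$ | $1/10$ | $1/9$ | $1/2$ |

Optimizing the static allocation gains little in this example. The policy $\mathtt{PW}$ is already better at $\nu=6$, and at $\nu=12$ its rate is four times the best static rate.

## 5 CONCLUDING REMARKS

For well-separated systems, no nonparametric policy can guarantee a rate above $p_{(2)}/2$ throughout a class. The degeneration found by Ahn and Kim (2023) thus extends to sequential policies in the minimax sense. The static rate nevertheless understates what is achievable, by a factor that can be arbitrarily large.

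Theorem 1 holds at every instance, but our minimax bounds are tight only for large $L$, and $V(L,r)$ remains undetermined for moderate $L$. All rates let $T\to\infty$ first, so optimality for budgets comparable to $1/p_{(2)}$ is a separate question.

## A PROOFS OF THEORETICAL RESULTS

We generate an independent stream of failure indicators for each system, which the policy reads in order. When a single instance is considered, we label the systems so that $p_1<p_2\le\dots\le p_k$. Define

$$K(f,\mu)=\sup_{\theta\in\mathbb R}\{\theta f-\mu(e^\theta-1)\}=f\log(f/\mu)-f+\mu\ \ge0,\tag{8}$$

with $K(0,0)=0$. Since $1+u\le e^u$, we have $d(y,p)\ge K(y,p)$ and $\mathrm P(\mathrm{Bin}(n,p)=f)\le e^{-K(f,np)}$. We also use repeatedly that $\Psi$ is increasing and convex with $\Psi(0)=0$.

**Proof of Proposition 1.** Taking $y=p_1$ in (2) bounds the $i$-th term by $\alpha_id(p_1,p_i)\le\alpha_i\log(1/q_i)$. Hence

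$$\max_\alpha\rho^{\mathtt{NP}}(\alpha;p)\le\Big(\sum_{i\ge2}\frac1{\log(1/q_i)}\Big)^{-1}\sim \frac{p_2}H .$$

Conversely, fix $\eta\in(0,1)$, and take $\alpha_1=\eta$ and $\alpha_i=(1-\eta)p_2/(Hp_i)$ for $i\ge2$. If $y\le\eta p_i$, then $\alpha_id(y,p_i)\ge(1-\eta)K(\eta,1)p_2/H$. If $y>\eta p_i$, then eventually $\alpha_1d(y,p_1)\ge\eta K(\eta p_2,p_1)$, and $K(\eta p_2,p_1)/p_2\to\infty$. Since $K(\eta,1)\to1$ as $\eta\to0$, the result follows. □

**Proof of Theorem 1.** Let $\Phi(x)$ be the left-hand side of (6). Since $\bar q>q_2$, it increases strictly from zero on $[\bar q,\infty)$. The Cauchy–Schwarz inequality gives $1-\bar q>\sqrt{p_1p_2}$, so $\Phi(1)>\prod_lp_l$. Thus $x_*$ exists and is unique.

The sampled system follows an irreducible Markov chain, which stays at $l$ with probability $q_l$ and otherwise moves to the successor $l^+$. For positive weights $z_l$, let $M$ be the matrix whose nonzero entries are $M_{ll}=z_lq_l$ and $M_{ll^+}=z_lp_l$. Then $\mathrm E\prod_lz_l^{N_l}$ is the coordinate of $M^T\mathbf 1$ at the initial system, where $M^T$ is the $T$-th power.

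*Upper bound on the PFS.* Fix $i\ne1$ and let $z=\sqrt{q_1/q_2}>1$. Take $z_i=z$, $z_1=1/z$, and all other weights equal to one. Put $a_l=(x_*/z_l-q_l)/p_l$. Then $0<a_l<1$ for $l\ne1$, and

$$0<a_1=z(x_*-\bar q)/p_1\le p_2/(p_1\sqrt{q_2}).$$

If $i=2$, then (6) says that $\prod_la_l=1$. If $i\ge3$, then $\prod_la_l\ge1$, because

$$(x_*/z-q_i)(x_*-q_2)-(x_*/z-q_2)(x_*-q_i)=x_*(1-1/z)(q_2-q_i)\ge0 .$$

Set $h_1=1$ and, going backward around the cycle, $h_l=h_{l^+}/a_l$ for $l\ne1$. Then $1\le h_l\le a_1$ and $h_{l^+}\le a_lh_l$ for all $l$. The latter inequalities say that $Mh\le x_*h$. Hence

$$\mathrm P(N_i\ge N_1)\le\mathrm E\,z^{N_i-N_1}\le a_1x_*^T,$$

and summing over $i$ gives the stated bound.

*Lower bound on the PFS.* Let $\lambda(s)$ be the Perron eigenvalue of $M$ when $z_1=e^{-s}$, $z_2=e^s$, and the other weights are one. We apply the large deviation principle for additive functionals of finite irreducible chains (Dembo and Zeitouni 1998, Theorem 3.1.2). It states that $(N_2-N_1)/T$ has the convex rate function $I(y)=\sup_s\{sy-\log\lambda(s)\}$.

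Positivity of the Perron eigenvector gives $\lambda(s)>\max_lz_lq_l\ge\bar q$ and

$$\prod_lp_l=\prod_l(\lambda(s)-z_lq_l)\le\Phi(\lambda(s)),$$

where the inequality uses $e^{-s}q_1+e^sq_2\ge2\bar q$. Thus $\lambda(s)\ge x_*$ for all $s$, so $I(0)\le-\log x_*$. Moreover, $\lambda(s)\ge e^{|s|}q_2$, so $I$ is finite on $[-1,1]$ and hence continuous at zero. It follows that $\liminf T^{-1}\log\mathrm P(N_2>N_1)\ge\log x_*$. The policy errs on this event. □

**Proof of Corollary 1.** (a) Let $B=\bar q+\sqrt{p_1p_2}<1$ and $y=B^{2/k}$. The term $i=2$ in (2) equals $-\log y$ under equal allocation, so it suffices to show that $x_*<y$. Superadditivity of the geometric mean gives

$$y=(B^2\cdot1^{k-2})^{1/k}\ge\bar q+\big((B-\bar q)^2(1-\bar q)^{k-2}\big)^{1/k}.$$

The ratio $(y-q)/(1-q)$ is strictly decreasing in $q$, and $q_l<\bar q$ for $l\ge3$. Therefore

$$\frac{\Phi(y)}{\prod_lp_l}=\frac{(y-\bar q)^2}{(B-\bar q)^2}\prod_{l\ge3}\frac{y-q_l}{1-q_l}>\frac{(y-\bar q)^k}{(B-\bar q)^2(1-\bar q)^{k-2}}\ge1 .$$

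(b) Put $t=(1-x_*)/p_2$ and $m=(1-\bar q)/p_2$, so that $0<t<m\to1/2$. By (6), $(m-t)^2\le(p_1/p_2)(1-m)^{2-k}\to0$. Hence $-\log x_*\sim p_2/2$, and Proposition 1 gives the second statement. □

The next lemma uses a reference law that changes partway through a stream. Nonstationary reference laws also appear in Komiyama et al. (2022).

**Lemma 1** For every $k$, $L$, and $r$, we have $V(L,r)\le1/2$.

**Proof of Lemma 1.** Fix a policy and a small $\gamma>0$. Give systems $3,\dots,k$ the failure probability $\sqrt\gamma$, and define three instances by their first two coordinates:

$$p^A:\ (\gamma,\gamma^2),\qquad p^B:\ (\gamma^3,\gamma^2),\qquad p^C:\ (\gamma^3,\gamma^4).$$

All three belong to $\mathcal C(L,r)$ when $\gamma$ is small. Let $n=\lfloor T/2\rfloor$. Under the reference law $Q$, all indicators are independent and stream 1 has failure probability $\gamma^3$. Stream 2 has failure probability $\gamma^4$ in its first $n$ entries and $\gamma^2$ afterward. The other streams are unchanged.

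The events

$$E_A=\{\hat b=1,\ N_2>n\},\qquad E_B=\{\hat b\ne1\},\qquad E_C=\{\hat b=1,\ N_2\le n\}$$

are false selections at $p^A$, $p^B$, and $p^C$, respectively. They partition the sample space, so one of them has $Q$-probability at least $1/3$ for infinitely many $T$.

The event $E_A$ implies $N_1\le n$, so it does not depend on stream 1 beyond entry $n$. Likewise, $E_C$ does not depend on stream 2 beyond entry $n$. On the entries that matter, the log-likelihood ratio of $Q$ to the corresponding instance, divided by $T$, converges in $Q$-probability to

$$D_A=\tfrac12d(\gamma^3,\gamma)+\tfrac12d(\gamma^4,\gamma^2),\qquad D_B=\tfrac12d(\gamma^4,\gamma^2),\qquad D_C=0,$$

respectively. Hence, for some $J\in\{A,B,C\}$ and every $\eta>0$, we have $\mathrm P_{p^J}(E_J)\ge\frac14e^{-T(D_J+\eta)}$ for infinitely many $T$. This gives $W_\pi\le\max\{D_A/\gamma,\ D_B/\gamma^2\}$, which tends to $1/2$ as $\gamma\to0$. □

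The remaining upper bounds alter one system of a fixed background, a device taken from Carpentier and Locatelli (2016). For $0<c<1/r_k$, let $v_1=cr_k$ and $v_i=cr_i$ for $i\ge2$. For $j\ge3$, let $p^{j,L}$ be $v$ with its $j$-th coordinate replaced by $ce^{-L}$. This instance has best system $j$ and second-smallest probability $c$, and it belongs to $\mathcal C(L,r)$.

**Proof of Theorem 2.** *Upper bound.* Let $t=(1+3/L)R$. By Lemma 1, we may assume that $t<1/2$. Then $\Psi(R)=1$, and convexity gives $\Psi(t)\ge1+3/L$. Each term of $\Psi(t)$ is less than $1/L$. Thus $k\ge5$, and the sum remains at least one after any three terms are deleted.

Let $S=\{3,\dots,k\}$, and obtain the reference law $Q$ from $v$ by lowering $v_i$ to $v_i-ct$ for all $i\in S$. Consider the log-likelihood ratio of $p^{j,L}$ to $Q$ for the observed data. Systems 1 and 2 contribute nothing. Within $S$:

- a failure of a system $i\ne j$ contributes $\ell_i(t)$;
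- a failure of system $j$ contributes at least $-L_j$;
- any other sample contributes at least $-\tau$, where $\tau=ct/(1-cr_k)$.

The log-likelihood ratio is therefore at least

$$\sum_{i\in S\setminus\{j\}}F_i\,\ell_i(t)-F_jL_j-T\tau .$$

Let $J$ minimize $F_jL_j$ over $j\in S\setminus\{\hat b\}$. On every sample path,

$$\sum_{i\in S\setminus\{J\}}F_i\,\ell_i(t)\ \ge\ F_JL_J\sum_{i\in S\setminus\{J,\hat b\}}\frac{\ell_i(t)}{L_i}\ \ge\ F_JL_J .$$

Consequently, for every policy and every $T$,

$$\sum_{j\in S}\mathrm P_{p^{j,L}}(\hat b\ne j)\ge\sum_{j\in S}\mathrm P_{p^{j,L}}(J=j)\ge e^{-T\tau}\sum_{j\in S}Q(J=j)=e^{-T\tau}.$$

Some $p^{j,L}$ thus has rate at most $\tau$, so $W_\pi\le t/(1-cr_k)$. Letting $c\to0$ proves the upper bound.

*Lower bound.* Run Algorithm 2 at $p\in\mathcal C(L,r)$, and put $c=p_2$. Each term of $\Psi$ decreases in $r_i$. In the analysis we may therefore replace $r_i$ by $p_i/c$, keeping $R$ fixed and retaining $\Psi(R)\le1$.

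Let $D$ be the largest index that system 1 has during the run. Write $D=f\omega(n)$, where $f$ is the number of failures among its first $n\le N_1$ samples; if $D=0$, take $n=f=0$. A system is sampled only when its index is at most $D$, and one sample raises an index by at most $\omega(1)$. Hence the final counts satisfy

$$F_i\,\omega(N_i)\le D^+:=D+L+\log T,\qquad\text{and in particular}\quad F_i\le D^+/L.\tag{9}$$

The tuple $(n,f,(N_i,F_i)_{i\ge2})$ takes at most $(T+1)^{2k}$ values. By independence of the streams, each value has probability at most $e^{-\mathcal K}$, where

$$\mathcal K=K(f,np_1)+\sum_{i\ge2}K(F_i,N_ip_i).$$

It suffices to bound $\mathcal K$ from below on a false selection. On that event, $N_j\ge N_1$ for some $j\ge2$, so $\Lambda:=\max_{i\ge2}N_ip_i\ge cn$. Taking $\theta=\omega(n)-\log L$ in (8), and using $f\le D/L$ and $p_1\le ce^{-L}$, gives

$$K(f,np_1)\ge\Big(1-\frac{\log L}L\Big)D-\frac{\max\{\Lambda,cRT\}}L .\tag{10}$$

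This also holds when $n=0$.

Suppose first that $\Lambda>4cRT$. For the system attaining $\Lambda$, the choice $\theta=-\log2$ gives $K(F_i,N_ip_i)\ge\Lambda/2-D^+/L$. Adding (10) and using $L\ge5$, we get $\mathcal K\ge cRT-L-\log T$.

Suppose next that $\Lambda\le4cRT$. Then $N_i\le4RT/r_i$ for all $i\ge2$, so (9) gives

$$F_i\le\frac{D^+}{L_i-\log4}\le\frac{D^+}{L_i\,(1-\log4/L)} .$$

Put $\varepsilon=\log(4L^2)/L\in(1/L,1)$ and $t=(1-\varepsilon)R$. In (8), take $\theta=-\ell_i(t)$ for $i\ne1,j$ and $\theta=-\ell_j(2t)$ for system $j$. Since $2t\le1-\varepsilon$, we have $\ell_j(2t)\le\log L$. Thus

$$K(F_i,N_ip_i)\ge ctN_i-F_i\,\ell_i(t),\qquad K(F_j,N_jp_j)\ge ct(N_j+N_1)-F_j\log L .$$

By convexity, $\Psi(t)\le1-\varepsilon\le(1-\log4/L)(1-2\log L/L)$. Summing over $i\ge2$ therefore gives

$$\sum_{i\ge2}K(F_i,N_ip_i)\ge ctT-D^+\Big(\frac{\Psi(t)}{1-\log4/L}+\frac{\log L}L\Big)\ge ctT-D^+\Big(1-\frac{\log L}L\Big).$$

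Adding (10) cancels $D$ and leaves $\mathcal K\ge(1-\varepsilon-4/L)cRT-L-\log T$.

The two cases show that the rate is at least $(1-\varepsilon-4/L)cR$. Since $\log4+4<6$, the proof is complete. □

**Proof of Theorem 3.** (a) Let $\varepsilon=(\log k+2\log L+1)/L$. We may assume that $\varepsilon<1$. Put $t=(1-\varepsilon)R$. Terms with $r_i>k$ satisfy $\ell_i(t)\le2t/r_i\le1/k$, and the others have $L_i\le L+\log k$. Hence

$$\sum_{i\ge2}\ell_i(t)\le(L+\log k)\Psi(t)+1\le(1-\varepsilon)L+\log k+1=L-2\log L .$$

Also, $1/2-t\ge\varepsilon/2\ge1/L$. For $p\in\mathcal C(L,r)$ and $c=p_2$, we have $1-\bar q\ge c/2$. Therefore $1-ct>\bar q$ and

$$\frac{\Phi(1-ct)}{\prod_lp_l}\ge e^L\Big(\frac12-t\Big)^2\prod_{i\ge3}\Big(1-\frac t{r_i}\Big)\ge1 .$$

So $x_*\le1-ct$, and Theorem 1 gives $W_{\mathtt{PW}}\ge(1-\varepsilon)R$. The upper bound in Theorem 2 now yields (a).

(b) Put $\sigma=\delta/2$, $m=\lceil L^2\rceil$, and $s=\lfloor e^{\sigma L}\rfloor$. For large $L$, we have $1+m+ms\le k$. Let $r$ have $m$ entries equal to $1$, then $ms$ entries equal to $s$, and all remaining entries equal to $k$.

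Write $R'=R(L,r)$ and $R''=R(2L,r)$. Both are at most $2L/m$ and so tend to zero. Moreover, $\ell_i(t)=(1+O(t))t/r_i$, and the entries equal to $k$ contribute at most one to $\sum_i1/r_i$. Thus, as $L\to\infty$ and uniformly in $k\ge e^{\delta L}$,

$$\frac1{R'}\sim\frac mL\Big(1+\frac1{1+\sigma}\Big),\qquad\frac1{R''}\sim\frac mL\Big(\frac12+\frac1{2+\sigma}\Big).\tag{11}$$

Suppose that $W_\pi(L,r)\ge\beta R'$ and $W_\pi(2L,r)\ge\beta R''$. For $j\ge3$, let $p^j=p^{j,L}$ if $r_j=1$, and $p^j=p^{j,2L}$ if $r_j=s$. Since $d(v,u)\le v\log(v/u)$ for $u<v$, the divergence $d(v_j,p^j_j)$ is at most $cL$ in the first group and at most $cs(2+\sigma)L$ in the second.

The chain rule and the data-processing inequality (Kaufmann et al. 2016, Lemma 1) give

$$\mathrm E_v[N_j]\,d(v_j,p_j^j)\ge\mathrm P_v(\hat b\ne j)\log\frac1{\mathrm P_{p^j}(\hat b\ne j)}-\log2 .$$

Divide by $T\,d(v_j,p^j_j)$ and sum over both groups. Using $\sum_jN_j\le T$ and $\sum_j\mathrm P_v(\hat b=j)\le1$, and letting $T\to\infty$, we obtain

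$$1\ge\beta\Big[\frac{(m-2)R'}{L}+\frac{(ms-1)R''}{s(2+\sigma)L}\Big].$$

By (11), the bracket converges to

$$\frac{1+\sigma}{2+\sigma}+\frac2{4+\sigma}=1+\frac{\sigma}{(2+\sigma)(4+\sigma)}>1 .$$

Hence, for large $L$, $\beta$ is at most a constant below one that depends only on $\delta$. Since $V/R\to1$ uniformly by Theorem 2, part (b) follows. □

## REFERENCES

Ahn, D., and T. Kim. 2023. "Risk-Sensitive Ordinal Optimization". In *Proceedings of the 2023 Winter Simulation Conference*.

Ahn, D., and T. Kim. 2025. "Data-Driven Sequential Sampling for Tail Risk Mitigation". arXiv:2503.06913.

Audibert, J.-Y., S. Bubeck, and R. Munos. 2010. "Best Arm Identification in Multi-Armed Bandits". In *Proceedings of the 23rd Conference on Learning Theory*.

Bhattacharjee, A., S. Vijayan, and S. Juneja. 2023. "Best Arm Identification in Rare Events". arXiv:2303.07627.

Carpentier, A., and A. Locatelli. 2016. "Tight (Lower) Bounds for the Fixed Budget Best Arm Identification Bandit Problem". In *Proceedings of the 29th Conference on Learning Theory*.

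Degenne, R. 2023. "On the Existence of a Complexity in Fixed Budget Bandit Identification". In *Proceedings of the 36th Conference on Learning Theory*.

Dembo, A., and O. Zeitouni. 1998. *Large Deviations Techniques and Applications*. 2nd ed. New York: Springer.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585.

Goldberger, M. 2026. "Fundamental Limitations of Fixed-Budget Best-Arm Identification". arXiv:2607.11635.

Imbens, G., C. Qin, and S. Wager. 2025. "Admissibility of Completely Randomized Trials: A Large-Deviation Approach". Preprint.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. "On the Complexity of Best-Arm Identification in Multi-Armed Bandit Models". *Journal of Machine Learning Research* 17(1):1–42.

Komiyama, J., T. Tsuchiya, and J. Honda. 2022. "Minimax Optimal Algorithms for Fixed-Budget Best Arm Identification". *Advances in Neural Information Processing Systems* 35.

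Li, Z., and Y. Wan. 2026. "Large Deviations in Ranking and Selection: Limits and Value of Targeting Rate-Optimal Sample Allocations". arXiv:2611.41669.

Nebenzahl, E., and M. Sobel. 1972. "Play-the-Winner Sampling for a Fixed Sample Size Binomial Selection Problem". *Biometrika* 59(1):1–8.

Robbins, H. 1952. "Some Aspects of the Sequential Design of Experiments". *Bulletin of the American Mathematical Society* 58(5):527–535.

Sobel, M., and G. H. Weiss. 1972. "Play-the-Winner Rule and Inverse Sampling for Selecting the Best of $k\ge3$ Binomial Populations". *Annals of Mathematical Statistics* 43(6):1808–1826.

Wang, P.-A., K. Ariu, and A. Proutiere. 2024. "On Universally Optimal Algorithms for A/B Testing". In *Proceedings of the 41st International Conference on Machine Learning*.
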